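\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\eop}{\rule{0.7em}{0.7em}}
\newcommand{\eq}{\triangleq}
\newcommand{\F}{\mathbb{F}}

\begin{document}

\begin{center}
{\Large\bf Shorter Superimposed $(s,\ell)$-Codes of Polynomial Size}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We study the minimal length of a superimposed $(s,\ell)$-code,
$s\ge\ell\ge2$, whose size $t$ is polynomial in $s$. For fixed $\ell,\lambda$
and $t$ of order $s^{\lambda+1}$, the concatenated codes of D'yachkov, Macula,
Torney and Vilenkin~\cite{dmtv} have length asymptotically at least
$(s\ell\lambda)^{\ell+1}/\ell!$. We construct codes of length
$O(\ell^6)(2e\lambda s/\ell)^{\ell+1}$ for all $t\le(2s\ell\lambda)^{\lambda+1}$.
This gains a factor $(\ell/2)^{\ell}\ell^{-O(1)}$ and avoids the factor
$\ln t$ of the random coding bound. For $s\ge\ell^2$ and $t\le(2s\ell)^2$ we
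reduce the length to $O(\ell^{13})(es/\ell)^{\ell+1}$. If also
$t\ge\ell(s+1)$, then the shorter of this code and the trivial code is
optimal up to a factor $O(\ell^{13})$.
\end{abstract}

\section{Description of the Problem}

Equalities which serve as definitions are written with $\eq$, and
$[t]\eq\{1,\dots,t\}$. All constants implied by $O(\cdot)$ are absolute.

A binary $N\times t$ matrix describes $N$ nonadaptive group tests on $t$
samples. We say that a row {\em separates} a set $L\subset[t]$ from a set
$S\subset[t]$ if it has ones in all columns of $L$ and zeros in all columns
of $S$.

\medskip
{\bf Definition 1} \cite{mp}. A binary $N\times t$ matrix is a
{\em superimposed $(s,\ell)$-code} of {\em length} $N$ and {\em size} $t$ if,
whenever $S,L\subset[t]$ are disjoint, $|S|\le s$ and $|L|\le\ell$, some row
separates $L$ from $S$. The minimal length of such a code is denoted by
$N(t,s,\ell)$.

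\medskip
These codes are also known as cover-free families. They identify any
defective complex made of at most $s$ subsets of size at most $\ell$
\cite[Lemma~2]{dmtv}. The {\em trivial code}, whose rows are all vectors of
weight $\ell$, gives $N(t,s,\ell)\le\binom t\ell$ for $t\ge s+\ell$.

The main construction of D'yachkov, Macula, Torney and Vilenkin
\cite[Lemma~8]{dmtv} extends that of Kautz and Singleton~\cite{ks}. It shows
that for every prime power $q\ge s\ell\lambda$
\begin{equation}\label{old}
N(q^{\lambda+1},s,\ell)\le(s\ell\lambda+1)\,N(q,s,\ell).
\end{equation}
Let $\ell\ge2$ and $\lambda$ be fixed and $s\to\infty$. With the least
admissible $q$ and the trivial internal code, the length in (\ref{old}) is
asymptotic to
\begin{equation}\label{oldlength}
\frac{\ell^{\ell+1}}{\ell!}\,(\lambda s)^{\ell+1}.
\end{equation}
No other internal code does better (see Section~4).

Several other methods are known. Random coding gives length about
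$(es/\ell)^{\ell}s\ln t$ (Lemma~1 below). Bshouty~\cite{b}, using the codes
of Porat and Rothschild~\cite{pr}, attained the order $s^{\ell+1}\ln t$
deterministically for fixed $\ell$, and Bshouty and Gabizon~\cite{bg} gave
almost optimal deterministic constructions for all $\ell$. In the above
regime these bounds exceed (\ref{oldlength}) by an unbounded
factor.\footnote{An upper estimate of order $s^{\ell+1}\ln t/\ln s$ is quoted
in \cite{ab,bg}. It is derived from a statement of \cite{dvps} (see also the
erratum) about the rate, i.e., about the limit $t\to\infty$ with $s$ fixed.
Such a statement does not cover sizes polynomial in $s$.}
Block designs~\cite{mp} avoid the logarithm. For instance, an inversive plane
of order $s$ is an $(s,2)$-code of size $s^2+1$ and length $s^3+s$. However,
even a Steiner system of strength $\ell+1$ with large blocks of density $1/s$
would have about $s^{\ell+1}$ blocks.

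Lower bounds are much smaller. Put
$$
\Phi\eq\left(\frac{es}{\ell}\right)^{\ell+1}.
$$
For polynomial sizes $t\ge s^2$, the bounds of \cite{swz,mw} are of order
$\ell^{-O(1)}\Phi\ln t/\ln s$. For $s^{1+1/\ell}\le t\le s^2$, the bounds of
Abdi and Bshouty~\cite{ab} lose a further power of $\ln s$. Thus the
coefficient of $s^{\ell+1}$ grows like $e^\ell$ in (\ref{oldlength}) even for
$\lambda=1$, while in the lower bounds it decays like $(e/\ell)^{\ell}$.

We show that the coefficient does decay superexponentially. Let
$s\ge\ell\ge2$.

\begin{enumerate}
\item {\bf Codes of any polynomial size} (Theorem~2). For every integer
$\lambda\ge1$ and $t\le(2s\ell\lambda)^{\lambda+1}$,
$$
N(t,s,\ell)\le O(\ell^6)\,(2\lambda)^{\ell+1}\,\Phi .
$$
This range contains the size given by (\ref{old}) with the least admissible
$q$. For $\lambda=2$ the bound improves to $O(\ell^7)\,2^{\ell}\Phi$.

\item {\bf Codes of at most quadratic size} (Theorems 1 and~3). If
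$s\ge\ell^2$ and $\ell(s+1)\le t\le(2s\ell)^2$, then
$$
\min\left\{\binom t\ell,\ \frac{\Phi}{25}\right\}\le N(t,s,\ell)\le
\min\left\{\binom t\ell,\ O(\ell^{13})\,\Phi\right\}.
$$

\item {\bf Optimality of the trivial code} (Corollary~2). If $s$ is large
enough in terms of $\ell$, then the trivial code first fails to be optimal at
a size $t=(1+O(\ell^{-1}\ln\ell))\,s^{1+1/\ell}$.
\end{enumerate}

For $\ell=1$, finding the last threshold is the problem of Erd\H{o}s, Frankl
and F\"uredi~\cite{eff}, whose conjectures were recently proved by Huang and
Liu~\cite{hl} and by Hu and Zhang~\cite{hz}.

The new upper bounds are smaller than both (\ref{oldlength}) and the random
coding bound when $\ell$ exceeds an absolute constant and $s$ is large in
terms of $\ell$ and $\lambda$. A simpler explicit code (Corollary~1) reduces
the coefficient in (\ref{oldlength}) for every $\ell\ge2$, provided that
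$\lambda\le\ell$ and $t\le(\lambda s)^{\lambda+1}$. We do not improve the
bounds on the rate, and the powers of $\ell$ above are not optimized.

\medskip
Section~2 collects the component codes and proves the lower bound.
The constructions are given in Section~3, and Section~4 compares them
with~(\ref{old}).

\section{Superimposed codes}

\subsection{Notations}

Deleting columns preserves Definition~1, so $N(t,s,\ell)$ is nondecreasing
in $t$. If $t\ge s+\ell$, it suffices to check the definition for $|S|=s$
and $|L|=\ell$. The $i$-th symbol of a word $u\in\F_q^n$ is denoted by $u(i)$.
When $q$ is a power of two, we also regard $\F_q$ and $\F_q^n$ as vector
spaces over $\F_2$.

\subsection{Internal codes}

Our internal codes come from the standard random coding bound.

\medskip
{\bf Lemma 1.} {\it Let $\sigma\ge1$, $\ell\ge2$, $k\ge2$ and
$h\eq\sigma+\ell$. Then}
$$
N(k,\sigma,\ell)\le(eh/\ell)^{\ell}\,h\ln(2k).
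$$

{\bf Proof.} Choose the entries independently, each equal to $1$ with
probability $\ell/h$. A row separates a given pair with probability at least
$(\ell/h)^\ell(1+\ell/\sigma)^{-\sigma}\ge p\eq(\ell/(eh))^\ell$. There are at
most $(k+1)^h$ pairs, so $\lceil(h/p)\ln(k+1)\rceil$ rows suffice. This number
is at most $(h/p)\ln(2k)$, because $h/p>20$ and $2k/(k+1)\ge4/3$.~\eop

\subsection{External codes}

{\bf Definition 2.} A {\em $(q,\kappa,n,d)$-code} is a $\kappa$-dimensional
$\F_q$-linear subspace of $\F_q^n$ which contains the all-one word and in
which every nonzero word has at most $d$ zero symbols.

\medskip
For a prime power $q>\lambda$, the polynomials of degree at most $\lambda$,
evaluated on $\F_q$, form the Reed--Solomon $(q,\lambda+1,q,\lambda)$-code.
We need one more family.

\medskip
{\bf Lemma 2} \cite{den}. {\it If $d$ and $q$ are powers of two and
$2\le d<q$, then there exists a $(q,3,n,d)$-code with $n=(d-1)q+d$.}

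{\bf Proof.} Denniston's theorem gives a set of $n$ points of the projective
plane over $\F_q$ which meets every line in $0$ or $d$ points. Only $n/d<q+1$
lines through a point outside the set meet it. Hence some line misses the
set, and the set lies in an affine plane. The restrictions of the affine
functions to the set form the required code.~\eop

\medskip
Throughout the paper $D$ is the power of two with $2\ell\le D<4\ell$. The
{\em Denniston code} over $\F_q$ is the code of Lemma~2 with $d=D$. Its length
satisfies
\begin{equation}\label{den}
1\le\frac{Dq}{n}\le\frac{D}{D-1}\le1+\frac1\ell .
\end{equation}

\subsection{Lower bound}

The next proof follows Abdi and Bshouty~\cite[Lemma~2]{ab}, who build on Alon
and Asodi~\cite{aa}: most of $S$ is chosen at random, and the rest is used to
meet the remaining rows. We estimate all rows of weight above $\ell$ by a
single expectation, which removes the logarithmic losses.

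\medskip
{\bf Theorem 1.} {\it For $s\ge1$, $\ell\ge2$ and $t\ge s+\ell$,
$$
N(t,s,\ell)\ge\min\left\{\binom t\ell,\ \Lambda\right\},\qquad
\Lambda\eq e^{\ell-s\ell/(t-\ell)}\left(\frac{s}{\ell+1}\right)^{\ell+1}.
$$
If $t\ge\ell(s+1)$, then $\Lambda\ge\Phi/25$.}

{\bf Proof.} Regard the rows of an $(s,\ell)$-code as subsets of $[t]$. Let
$N_0$ of them have size $\ell$ and $N_1$ have size greater than $\ell$. Put
$\sigma\eq\lceil s\ell/(\ell+1)\rceil\le s$. Choose a uniformly random
$\ell$-set $L$, and then independent uniform elements
$v_1,\dots,v_\sigma\in[t]\setminus L$. Let $Y$ count the rows of size greater
than $\ell$ which contain $L$ and contain no $v_j$.

Suppose that $L$ is not a row and $Y\le s-\sigma$. From each of these $Y$ rows
take an element outside $L$. Together with the $v_j$, we get at most $s$
elements meeting every row that contains $L$, contrary to Definition~1. So
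$Y\ge s-\sigma+1\ge s/(\ell+1)$ unless $L$ is a row, and
$$
{\sf E}Y\ge\left(1-N_0\Big/\binom t\ell\right)\frac{s}{\ell+1}.
$$
On the other hand, a row of size $w=pt>\ell$ is counted with probability
$$
\frac{\binom w\ell}{\binom t\ell}\left(\frac{t-w}{t-\ell}\right)^{\sigma}
\le p^\ell e^{-p\sigma}e^{\sigma\ell/(t-\ell)}
\le\left(\frac{\ell}{e\sigma}\right)^{\ell}e^{s\ell/(t-\ell)}
\le\left(\frac{\ell+1}{es}\right)^{\ell}e^{s\ell/(t-\ell)}.
$$
The two estimates give $N_0/\binom t\ell+N_1/\Lambda\ge1$, which proves the
first claim. If $t\ge\ell(s+1)$, then
$\Lambda\ge e^{-2}(\ell/(\ell+1))^{\ell+1}\Phi\ge e^{-2}(2/3)^3\Phi
\ge\Phi/25$.~\eop

\section{Concatenated constructions}

In (\ref{old}) one internal code serves the whole alphabet, and it must
separate $L$ from all $s$ samples of $S$. We use many small internal codes,
each serving a part of the samples. For every pair $(L,S)$, some part will
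contain $L$ and only a few samples of $S$. The size of the internal codes
will depend on $\ell$ alone, so the logarithm in Lemma~1 costs only $O(\ell)$.

Reduction to small codes is a familiar tool of derandomization
\cite{nss,bg}, where it is carried out by hash families at the price of a
factor $\ln t$. The lemmas below avoid this factor.

\subsection{Codes of any polynomial size}

Let $C$ be a $(q,\kappa,n,d)$-code, and let $r\le q$, where $r$ and $q$ are
powers of two. Fix an additive subgroup $G\subset\F_q$ of order $r$, and
identify its elements with constant words of $C$. Choose an $\F_2$-subspace
$C_0$ such that
\begin{equation}\label{split}
C=C_0\oplus G,\qquad |C_0|=q^\kappa/r .
\end{equation}

{\bf Lemma 3.} {\it Suppose that $k\eq2^\ell r\le q$ and
$n'\eq n-d(s\ell+k)>0$. Put $\sigma\eq2^\ell+\lfloor dsk/n'\rfloor$. Then}
$$
N(q^\kappa/r,s,\ell)\le4n\,(q/k)^{\ell}\,N(k,\sigma,\ell).
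$$

{\bf Proof.} Consider the additive subgroups $B\subset\F_q$ of order $k$ which
contain $G$. They correspond to the $\ell$-dimensional $\F_2$-subspaces of
$\F_q/G$, so their number is
$$
\prod_{j=0}^{\ell-1}\frac{q/r-2^j}{2^\ell-2^j}
\le\left(\frac qk\right)^{\ell}\prod_{j\ge1}(1-2^{-j})^{-1}
<4\left(\frac qk\right)^{\ell}.
$$
The samples are the words of $C_0$. For every $i\in[n]$ and every such $B$,
take a shortest $(\sigma,\ell)$-code of size $k$ and label its columns by the
elements of $B$. Give the sample $u$ the column labelled $u(i)$ if
$u(i)\in B$, and the zero column otherwise. Stack the resulting matrices.

Let $L,S\subset C_0$ be disjoint, $|L|\le\ell$, $|S|\le s$. Since
$|C_0|\ge2^\ell$, there is an $\ell$-dimensional $\F_2$-subspace
$W\subset C_0$ containing $L$. Put $U\eq W\oplus G$. Then $|U|=k$ and
$U\cap C_0=W$. Call a coordinate $i$ {\em good} if no nonzero word of $U$
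vanishes at $i$ and $u(i)\ne v(i)$ for all $u\in L$, $v\in S$. At least $n'$
coordinates are good. For a good $i$, the set $B_i\eq\{w(i):w\in U\}$ is a
subgroup of order $k$. It contains $G$ and all the symbols $u(i)$, $u\in L$.

If $v\in S\setminus W$, then the $k$ words $v-w$, $w\in U$, are nonzero.
Hence $v(i)\in B_i$ for at most $dk$ good coordinates. Also
$|S\cap W|\le2^\ell$. By averaging, there is a good $i$ for which at most
$\sigma$ samples $v\in S$ have $v(i)\in B_i$. Their labels differ from those
of $L$, and the other samples of $S$ have zero columns in the matrix of the
pair $(i,B_i)$. So a row of this matrix separates $L$ from $S$.~\eop

\medskip
{\bf Theorem 2.} {\it Let $s\ge\ell\ge2$ and $\lambda\ge1$ be integers.

{\rm(a)} If $t\le(2s\ell\lambda)^{\lambda+1}$, then
$N(t,s,\ell)\le O(\ell^6)\,(2\lambda)^{\ell+1}\Phi$.

{\rm(b)} If $t\le(4s\ell)^3$, then $N(t,s,\ell)\le O(\ell^7)\,2^{\ell}\Phi$.}

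{\bf Proof.} We may take $t$ as large as allowed, and we put $\lambda=2$
in~(b). Let $r$ be the power of two in $[8\ell^4,16\ell^4)$ and
$k\eq2^\ell r$. Then $\ln(2k)=O(\ell)$.

If $s<k$, then $\ln(2t)=O(\ell\lambda^2)$. Since $s+\ell\le2s$, Lemma~1 gives
$N(t,s,\ell)\le O(\ell^2\lambda^2)\,2^\ell\Phi$, which implies both claims.

Let $s\ge k$. In case (a) take the Reed--Solomon code with $d=\lambda$, where
$q$ is the power of two in $[8\ell^3\lambda s,16\ell^3\lambda s)$. In case (b)
take the Denniston code, where $q$ is the power of two in
$[8\ell^3s,16\ell^3s)$. The size $q^\kappa/r$ is at least
$$
\frac{(4\ell^2)^{\lambda+1}(2s\ell\lambda)^{\lambda+1}}{16\ell^4}\ge t
\quad\mbox{in case (a)},\qquad
32\ell^5s^3\ge t\quad\mbox{in case (b)}.
$$
In both cases $k\le q$ and $5\ell^3\le n/(ds)\le16\ell^3$; in case (b) this
uses~(\ref{den}). Therefore
$d(s\ell+k)\le ds(\ell+1)\le n/(\ell+1)$. So Lemma~3 applies, and
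$n/n'\le1+1/\ell$.

Put $A\eq dsk/n$. Then $A\ge\ell\,2^{\ell-1}$, and
$$
\sigma+\ell\le2^{\ell+1}+(1+1/\ell)A\le(1+5/\ell)A.
$$
Write $\rho\eq dq/n$, so that $qA/k=\rho s$. Since
$(1+5/\ell)^{\ell+1}=O(1)$, Lemmas 3 and~1 give
$$
N(t,s,\ell)\le O(1)\left(\frac{eqA}{k\ell}\right)^{\ell}nA\ln(2k)
\le O(\ell)\left(\frac{e\rho s}{\ell}\right)^{\ell}dsk
\le O(\ell^6)\,d\,(2\rho)^\ell\,\Phi .
$$
In case (a) we have $d=\rho=\lambda$. In case (b) we have $d<4\ell$ and
$\rho^\ell\le e$ by~(\ref{den}).~\eop

\medskip
For $s\ge k$ this construction is explicit apart from the internal code,
which can be found by a search whose time depends on $\ell$ only.

\subsection{Interpolation blocks}

The factor $2^\ell$ in Theorem~2 is the order of the space $W$. We remove it
for $\lambda=1$ by a construction with two levels. The first level is a
substitute for a Steiner system of strength $\ell+1$. It is built from graphs
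of polynomials, as are the orthogonal arrays of Bush~\cite{bush}.

\medskip
{\bf Lemma 4.} {\it Let $\ell,\kappa\ge2$, let a $(q,\kappa,n,d)$-code exist,
and suppose that $m\eq\binom\ell2(\kappa-1)+1\le q$. Then on a set of
$q^\kappa$ points there is a list of $mnq^\ell$ subsets, called blocks, each
of size $q^{\kappa-1}$, with the following property. For every $\ell$-set $L$
one can select $n$ members of the list, called the pencil of $L$, so that all
of them contain $L$ and each point outside $L$ lies in at most $d$ of them.}

{\bf Proof.} The points are the polynomials of degree less than $\kappa$ over
$\F_q$. Consider the $m$ linear functionals given by evaluation at $m$ fixed
distinct elements of $\F_q$. Two distinct points agree under at most
$\kappa-1$ of them. Hence for every $\ell$-set $L$ one of these functionals is
injective on $L$.

Complete each such functional $\alpha$ to a system of linear coordinates
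$\alpha,\beta_1,\dots,\beta_{\kappa-1}$. Let $c_0,\dots,c_{\kappa-1}$ be a
basis of the given code in which $c_1$ is the all-one word. For this $\alpha$,
attach to a point $u$ the word
$$
f_u\eq\alpha(u)^\ell c_0+\sum_{j=1}^{\kappa-1}\beta_j(u)c_j .
$$
For each $\alpha$, each $i\in[n]$ and each polynomial $P$ of degree less than
$\ell$, form the block $\{u: f_u(i)=P(\alpha(u))\}$. Its equation determines
$\beta_1(u)$ from the other coordinates, so it has $q^{\kappa-1}$ points.

Given $L=\{u_1,\dots,u_\ell\}$, choose $\alpha$ for which the values
$a_j\eq\alpha(u_j)$ are distinct. Let $E_1,\dots,E_\ell$ be the Lagrange
polynomials of these nodes. For $i\in[n]$, the block with
$P=\sum_jf_{u_j}(i)E_j$ contains $L$; these blocks form the pencil. A point
$v\notin L$ with $\alpha(v)=a$ lies in the $i$-th of them iff the word
$$
w\eq f_v-\sum_{j=1}^\ell E_j(a)f_{u_j}
$$
vanishes at $i$. It remains to see that $w\ne0$. If $a=a_j$ for some $j$,
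then $w=f_v-f_{u_j}$, and $v,u_j$ differ in some $\beta$-coordinate. Otherwise
the coefficient of $c_0$ in $w$ equals
$a^\ell-\sum_jE_j(a)a_j^\ell=\prod_j(a-a_j)\ne0$.~\eop

\medskip
{\bf Corollary 1.} {\it Let $\ell\ge2$ and $s,\lambda\ge1$, and let
$q>\lambda\max\{s,\binom\ell2\}$ be a prime power. Then}
$$
N(q^{\lambda+1},s,\ell)\le\left(\lambda\binom\ell2+1\right)q^{\ell+1}.
$$

{\bf Proof.} Apply Lemma~4 to the Reed--Solomon code and use the blocks as
rows. We have $q^{\lambda+1}\ge2q\ge s+\ell$, and $s$ points outside an
$\ell$-set meet at most $\lambda s<q$ blocks of its pencil.~\eop

\subsection{Codes of quadratic size}

The second level is a version of Lemma~3 in which each sample has a fixed
random colour, in the spirit of colour-coding~\cite{ayz}. A sample of $S$ is
now compared with one linear combination of $L$, chosen by its colour, rather
than with all $2^\ell$ combinations. The price is that a given $L$ is handled
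only with constant probability.

We say that a matrix {\em $s$-serves} $L$ if, for every set $S$ of at most $s$
other columns, some row separates $L$ from $S$.

\medskip
{\bf Lemma 5.} {\it Let $r\le q$ be powers of two, and let a
$(q,\kappa,n,d)$-code with $n>ds$ exist. Put
$\sigma\eq1+\lfloor dsr/(n-ds)\rfloor$. For any set $V$ of at most
$q^\kappa/r$ samples there is a random matrix with columns indexed by $V$ and
with
$$
n\,(q/r)^\ell\,N(2^\ell r,\sigma,\ell)
$$
rows which $s$-serves each fixed $\ell$-set $L\subset V$ with probability at
least $1/8$.}

{\bf Proof.} Embed $V$ in the space $C_0$ of (\ref{split}). Write
$\F_q=H\oplus G$, and decompose symbols as $y=y'+y''$ with $y'\in H$,
$y''\in G$. Give the samples independent uniform colours
$\chi(u)\in\F_2^\ell$.

For every $i\in[n]$ and each of the $(q/r)^\ell$ $\F_2$-linear maps
$\varphi:\F_2^\ell\to H$, take a shortest $(\sigma,\ell)$-code with columns
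labelled by $\F_2^\ell\times G$. A sample $u$ is {\em present} at
$(i,\varphi)$ if $u(i)'=\varphi(\chi(u))$. A present sample receives the
column labelled $(\chi(u),u(i)'')$, and the other samples receive the zero
column. Stack the resulting matrices.

Fix $L=\{u_1,\dots,u_\ell\}$. Its colours form a basis of $\F_2^\ell$ with
probability $\prod_{j=1}^\ell(1-2^{-j})>1/4$. Condition on such colours, and
let $\psi:\F_2^\ell\to C_0$ be the linear map with $\psi(\chi(u_j))=u_j$. For
$v\in V\setminus L$ put
$$
w_v\eq v-\psi(\chi(v))\in C_0,
$$
and call $v$ {\em exceptional} if $w_v=0$. The expected number of exceptional
samples is $\sum_{v\in V\setminus L}2^{-\ell}|\psi^{-1}(v)|\le1$. So with
conditional probability at least $1/2$ there is at most one of them. We show
that the matrix then $s$-serves $L$.

For $i\in[n]$ define $\varphi_i(c)\eq\bigl(\psi(c)(i)\bigr)'$. All of $L$ is
present at $(i,\varphi_i)$, and $v\notin L$ is present there iff
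$w_v(i)\in G$. If $v$ is not exceptional, then the $r$ words $w_v-g$, $g\in G$,
are nonzero by (\ref{split}). Hence $v$ is present at $(i,\varphi_i)$ for at
most $dr$ values of $i$.

Let $S\subset V\setminus L$, $|S|\le s$. Discard every $i$ for which some
$u\in L$ and $v\in S$ satisfy $\chi(u)=\chi(v)$ and $u(i)=v(i)$. The colours
of $L$ are distinct, so at most $ds$ coordinates are discarded. By averaging,
for some remaining $i$ at most $\sigma$ samples of $S$ are present at
$(i,\varphi_i)$. Two present samples with the same label have the same colour
and the same $i$-th symbol. Thus no present sample of $S$ shares a label with
a sample of $L$, and the internal code supplies a separating row.~\eop

\medskip
Repeating this matrix until all sets $L$ are served would bring back the
factor $\ln t$. Instead we put independent copies on the blocks of Lemma~4.
Every $L$ has a large pencil, so it is served on almost all blocks of the
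pencil, and one of those blocks contains few samples of $S$.

\medskip
{\bf Theorem 3.} {\it If $\ell\ge2$, $s\ge\ell^2$ and $t\le(2s\ell)^2$, then
$N(t,s,\ell)\le O(\ell^{13})\,\Phi$.}

{\bf Proof.} We may assume that $t=4s^2\ell^2$. If $s<(2\ell)^{20}$, then
$\ln(2t)=O(\ln\ell)$ and $(1+\ell/s)^{\ell+1}=O(1)$, so Lemma~1 gives length
$O(\ell\ln\ell)\Phi$. Let $s\ge(2\ell)^{20}$.

\smallskip
{\em First level.} Let $q_1$ be the power of two in
$[4\ell^2\sqrt s,\,8\ell^2\sqrt s)$, and put
$$
b\eq s/q_1,\qquad Z\eq\lceil t/q_1^3\rceil .
$$
Since $t/q_1^3>\sqrt s/(128\ell^4)\ge1$, we have $Z\le2t/q_1^3$. Together with
$q_1^2\ge16\ell^4s$, this gives $\ell Z\le b/(2\ell)$.

Apply Lemma~4 to the Denniston $(q_1,3,n_1,D)$-code; here
$m\le\ell^2\le q_1$. Replace every point by $Z$ samples, which belong to the
same blocks as that point. There are now between $t$ and $2t$ samples. The
number of blocks is $mn_1q_1^\ell\le4\ell^3q_1^{\ell+1}$, and every block
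contains $q_1^2Z\le8s\ell^2b$ samples.

For an $\ell$-set $L$ of samples, fix an $\ell$-set of points which includes
the points underlying $L$, and call its pencil the pencil of $L$. All but
$\ell Z$ samples lie in at most $D$ blocks of this pencil. Consider any $s$
samples and any collection of at least $n_1\ell/(\ell+1)$ blocks of the
pencil. By averaging and (\ref{den}), some block of the collection contains
at most
\begin{equation}\label{load}
\ell Z+\left(1+\frac1\ell\right)\frac{Ds}{n_1}
\le\frac{b}{2\ell}+\left(1+\frac1\ell\right)^2b
\le\left(1+\frac3\ell\right)b
\end{equation}
of these samples. Put $s_1\eq\lfloor(1+3/\ell)b\rfloor$.

\smallskip
{\em Second level.} Take the powers of two
$$
q_2\in[32\ell^4b,\,64\ell^4b),\qquad r\in[32\ell^6,\,64\ell^6),
$$
and the Denniston $(q_2,3,n_2,D)$-code. Since $b>\sqrt s/(8\ell^2)\ge2\ell^2$,
we have $D<r\le q_2$ and
$$
q_2^3/r\ge512\,\ell^6b^3\ge8s\ell^2b .
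$$
Moreover, by (\ref{den}),
$$
\frac{Ds_1}{n_2}\le\left(1+\frac1\ell\right)\left(1+\frac3\ell\right)
\frac{b}{q_2}\le\frac1{\ell+1}.
$$
Thus Lemma~5, with $s_1$ in place of $s$, applies to the samples of any block.
Put $A\eq br/q_2\ge\ell^2/2$. The parameter $\sigma$ of that lemma satisfies
$$
\sigma+\ell\le\ell+1+\left(1+\frac1\ell\right)^2\left(1+\frac3\ell\right)A
\le\bigl(1+O(1/\ell)\bigr)A .
$$
Also $n_2A\le Dbr=O(\ell^7)b$ and $\ln(2^{\ell+1}r)=O(\ell)$. By Lemma~1, the
number of rows of the random matrix is
$$
N_2\le O(\ell)\left(\frac{eq_2A}{r\ell}\right)^{\ell}n_2A
\le O(\ell^8)\,b\left(\frac{eb}{\ell}\right)^{\ell}.
$$

\smallskip
{\em Choice of the colours.} On every block take
$J\eq\lceil8\ln(e^2(\ell+1))\rceil$ copies of this random matrix, all copies
on all blocks being independent. Extend their rows by zeros outside the
block, and stack them. A block of the pencil of $L$ {\em fails} for $L$ if
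none of its copies $s_1$-serves $L$. For a fixed $L$ these events are
independent, and each has probability at most
$(7/8)^J\le p\eq1/(e^2(\ell+1))$.

Put $j\eq\lceil n_1/(\ell+1)\rceil$. The probability that at least $j$ blocks
fail for $L$ is at most
$$
\binom{n_1}{j}p^j\le(en_1p/j)^j\le e^{-j}.
$$
Since $n_1\ge(D-1)q_1\ge(\ell+1)q_1$ and $2t\le s^3$, we have
$j\ge4\ell^2\sqrt s>\ell\ln(2t)$. There are at most $(2t)^\ell$ sets $L$. Hence
the copies can be chosen so that fewer than $n_1/(\ell+1)$ blocks fail for
every $L$. Fix such a choice.

Let $L$ and $S$ be disjoint, $|L|=\ell$, $|S|=s$. By (\ref{load}), some block
of the pencil of $L$ does not fail and contains at most $s_1$ samples of $S$.
One of its rows separates $L$ from these samples, and this row is zero on the
rest of $S$. So we have an $(s,\ell)$-code of size at least $t$. Its length is
at most
$$
4\ell^3q_1^{\ell+1}JN_2\le O(\ell^{11}\ln\ell)\,s\,(es/\ell)^\ell
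\le O(\ell^{13})\,\Phi .\quad\eop
$$

Let $T(s,\ell)$ be the least $t\ge s+\ell$ for which
$N(t,s,\ell)<\binom t\ell$.

\medskip
{\bf Corollary 2.} {\it For every $\ell\ge2$ and all $s$ large enough in terms
of $\ell$,
$$
\frac{s^{\ell+1}}{10\ell}\le T(s,\ell)^\ell\le O(\ell^{13})\,s^{\ell+1}.
$$
In particular, $T(s,\ell)=(1+O(\ell^{-1}\ln\ell))\,s^{1+1/\ell}$.}

{\bf Proof.} If $s+\ell\le t<\ell(s+1)$ and $s$ is large, then
$\binom t\ell\le(s/(\ell+1))^{\ell+1}\le\Lambda$. If $t\ge\ell(s+1)$ and
$t^\ell\le s^{\ell+1}/(10\ell)$, then
$\binom t\ell\le(et/\ell)^\ell\le\Phi/25\le\Lambda$. In both cases the trivial
code is optimal by Theorem~1.

For $t\ge\ell^2$ we have
$\binom t\ell\ge t^\ell/(2\,\ell!)\ge(et/\ell)^\ell/(2e\ell)$. Take
$t=\lceil(K\ell^{13}s^{\ell+1})^{1/\ell}\rceil$ with a sufficiently large
absolute constant $K$. For large $s$ we have $t\le(2s\ell)^2$, and
$\binom t\ell$ exceeds the bound of Theorem~3.~\eop

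\section{Examples}

{\bf 1.} Fix $\ell\ge2$ and $\lambda$, let $s\to\infty$, and let
$t=(s\ell\lambda)^{\lambda+1}$. By Theorem~1,
$N(s\ell\lambda,s,\ell)=\binom{s\ell\lambda}{\ell}$ for large $s$. So no
internal code brings (\ref{old}) asymptotically below (\ref{oldlength}).
Polynomials of degree smaller than $\lambda$ do not help either: they require
$q/s\to\infty$, and then $N(q,s,\ell)/s^\ell\to\infty$. The same holds for any
$t$ of order $s^{\lambda+1}$.

The table lists the bounds on the coefficient of $s^{\ell+1}$ in
$N(t,s,\ell)$, with factors polynomial in $\ell$ omitted.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lccc}
\hline
 & $\lambda=1$ & $\lambda=2$ & $\lambda\ge3$\\
\hline
construction (\ref{old}) & $e^{\ell+1}$ & $(2e)^{\ell+1}$
 & $(e\lambda)^{\ell+1}$\\
Theorems 2 and 3 & $(e/\ell)^{\ell+1}$ & $(2e/\ell)^{\ell+1}$
 & $(2e\lambda/\ell)^{\ell+1}$\\
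lower bound of Theorem 1 & $(e/\ell)^{\ell+1}$ & $(e/\ell)^{\ell+1}$
 & $(e/\ell)^{\ell+1}$\\
\hline
\end{tabular}
\end{center}
For $\lambda\ge2$ a gap exponential in $\ell$ remains open.

\medskip
{\bf 2.} For $t=(\lambda s)^{\lambda+1}$ and $s\to\infty$, Corollary~1 replaces
the factor $\ell^{\ell+1}/\ell!$ in (\ref{oldlength}) by
$\lambda\binom\ell2+1$. This is an improvement for all $\ell\ge2$ and
$\lambda\le\ell$, because
$\ell\binom\ell2+1<\ell^3/2\le\ell^{\ell+1}/\ell!$. (For $\ell=2$ and
$\lambda=1$, inversive planes are shorter still.)

\medskip
{\bf 3.} For $\ell=3$, $\lambda=1$ and $q=1009$, Corollary~1 gives an explicit
$(1008,3)$-code of size $1009^2$ and length $4\cdot1009^4<4.2\cdot10^{12}$.
By Theorem~1, $N(3024,1008,3)=\binom{3024}{3}$. Hence every length given by
(\ref{old}) for $s=1008$ and $\ell=3$ is at least
$3025\binom{3024}{3}>1.39\cdot10^{13}$.

\end{document}
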